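# The Least Price Markup in Electricity Pools that Guarantee Supply and Cost Recovery with Privately Informed Producers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pooling mechanism of Rasouli and Teneketzis serves an inelastic demand at marginal cost in its non-trivial equilibrium. When one producer withholds output, however, it leaves demand unserved and fines the other producers. We determine what it costs to remove these two threats.

We consider a single-node pool with convex costs and marginal costs below a cap $K$. There is spare capacity, and no producer can serve the demand alone. We call a mechanism *dependable* if it meets the demand at every bid profile and has an efficient equilibrium of the following kind: each bid depends only on the bidder's own cost and the competitive price $p$, and it protects the bidder from loss whatever the others do.

Let $q$ be the smallest number of producers without whom the demand cannot be met. We prove that every dependable mechanism, whatever its message space, must in the worst case pay some producer $p+(K-p)/q$ per unit. For $q\ge2$ we attain this bound with one quantity and one price per producer, and every pure Nash equilibrium of our mechanism is efficient and pays no more. Also for $q\ge 2$, the least worst-case fraction of the Vickrey premium that a dependable mechanism pays at its prescribed equilibrium is exactly one half.

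## I. Introduction

### A. Motivation

When demand is inelastic and capacity is tight, a small producer can have great market power. Reference [1] proposes a pooling mechanism to neutralize it. Producer $i$ bids a quantity $\hat e_i$ and a price $p_i$, produces $\hat e_i$, and receives

$$p_{i+1}\hat e_i-(p_i-p_{i+1})^2-2p_i\Big(D_0-\sum_j\hat e_j\Big)^2,$$

where $D_0$ is the demand. At a non-trivial Nash equilibrium (NE), production is efficient and the price equals marginal cost. But if one producer lowers its quantity, the missing energy is not produced, and every producer is fined, including idle ones. There is also an equilibrium with no production at all.

An independent system operator (ISO) is expected to serve the load and to cover the costs of the units it calls on. We ask how close to marginal cost the price can stay under these two obligations.

Mechanisms that are feasible at every message profile are known [2], including some with price-quantity messages [3], [4]. They do not promise that an agent who bids as prescribed is spared a loss when others deviate. Reference [5] studies general restrictions on the outcomes that follow deviations, under complete information. References [6] and [7] study how aggregate information about private types relaxes incentive constraints. The count check of [6] cancels trade when reports are inconsistent, which an ISO cannot do.

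The Vickrey–Clarke–Groves (VCG) mechanism [8] meets both obligations if no single producer is indispensable. Payments of its form are forced if efficiency in dominant strategies is required [9]. It pays a premium over the competitive price [10], and in the worst case its price reaches the cap.

In practice, market power is screened by asking whether a few suppliers are *jointly pivotal*, that is, indispensable as a group. PJM and the California ISO use groups of three [11], [12]. References [13] and [14] argue that such groups can raise prices without explicit collusion, and [15] analyzes pivotal suppliers in supply function auctions. These studies concern particular market rules. We know of no earlier bound, in terms of the size of a pivotal group, that holds across mechanisms.

### B. Contributions of the paper

We study dependable mechanisms (Definition III.1) in the single-node model of Section II. Let $p$ be the competitive price, $K$ the cap on marginal costs, and $q$ the size of the smallest jointly pivotal group.

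1. **A lower bound.** In the worst case, a dependable mechanism pays some producer $p+(K-p)/q$ per unit. Hence the price efficiency of [1] is incompatible with dependability, for any number of producers. The bound depends on joint pivotality although only unilateral deviations are considered.
2. **A matching mechanism.** For $q\ge2$, quantity-price bids as in [1] attain the bound. Every pure NE is efficient and pays a uniform price of at most $p+(K-p)/q$.
3. **Half of the Vickrey premium.** For $q\ge2$, a dependable mechanism with cost-function bids pays, at its prescribed equilibrium, exactly half of the VCG premium. No dependable mechanism guarantees a smaller fraction.
4. **A forecast suffices.** Suppose the ISO has a correct upper estimate $\bar p$ of the price. With cost-function bids, it can pay at most $\bar p+(K-\bar p)/q$ per unit at the truthful equilibrium, even if producers know only their own costs.

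The second result borrows two devices: the set of potential deviators from [3], [4], and the division into consensus, lone dissent and general disagreement from [16].

### C. Organization

Sections II–IV give the model, the objective and the centralized problem. Section V states the lower bounds. Section VI presents the quantity-price mechanism, and Section VII the two mechanisms with cost-function bids. Section VIII concludes. Appendices A and B contain the proofs, and Appendix C an example.

## II. The Model

The market consists of an ISO, a set $I=\{1,\dots,N\}$ of producers, and an aggregate demand. We assume the following.

**(A1)** $N\ge3$. The capacities $x_i>0$ are common knowledge. We write $x(S)=\sum_{i\in S}x_i$.

**(A2)** The demand $D_0$ is inelastic and common knowledge, and $\max_i x_i<D_0<x(I)$.

**(A3)** The cost function $C_i$ is private. It belongs to the set $\mathcal C_i$ of twice continuously differentiable functions on $[0,x_i]$ with

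$$C_i(0)=0,\qquad 0<C_i'(z)<K,\qquad C_i''(z)>0\qquad(0<z\le x_i).$$

**(A4)** A producer that supplies $e_i$ and receives $t_i$ has utility $t_i-C_i(e_i)$.

**(A5)** Consumers are non-strategic and pay $\sum_i t_i$, so the budget always balances.

**(A6)** There are no transmission constraints.

This is the model of [1], with the strict inequalities in (A2) and the known cap $K$ added. The cap only makes lower bounds harder to prove. Letting $K\to\infty$ in Theorem V.1 shows that without it the markup is unbounded.

**Definition II.1.** A set $S\subseteq I$ is *pivotal* if $x(I\setminus S)<D_0$. We denote by $q$ the smallest size of a pivotal set.

By (A2), $1\le q\le N-1$. The condition $q\ge2$ says that no single producer is indispensable. In this model, passing the three-pivotal-supplier test means $q\ge4$.

## III. Objective and Method of Approach

Let $s_i(C_i,p)$ be the unique maximizer of $pz-C_i(z)$ on $[0,x_i]$. A price $p$ is *competitive* for $C=(C_1,\dots,C_N)$ if $\sum_i s_i(C_i,p)=D_0$. The feasible dispatches form the set

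$$F=\Big\{e:\ 0\le e_i\le x_i,\ \ \sum_i e_i=D_0\Big\}.$$

A mechanism consists of arbitrary message sets $\mathcal M_i$ and an outcome function $m\mapsto(e(m),t(m))$. Throughout, NE means pure Nash equilibrium.

**Definition III.1.** Let $0<p<K$. A mechanism with bidding rules $\sigma_i(\cdot,p):\mathcal C_i\to\mathcal M_i$ is *dependable at $p$* if it meets three requirements.

- **(R1) Reliability.** $e(m)\in F$ for every message profile $m$.
- **(R2) Cost recovery.** If $m_i=\sigma_i(C_i,p)$, then $t_i(m)\ge C_i(e_i(m))$ for every $m_{-i}$.
- **(R3) Efficient equilibrium.** If $p$ is competitive for $C$, then $\sigma(C,p):=(\sigma_i(C_i,p))_{i\in I}$ is a NE at $C$, and each producer $i$ supplies $s_i(C_i,p)$ there.

It is *dependable* if it is dependable at every $p\in(0,K)$.

In (R3) a producer may use the market price, but nothing else about its rivals' private costs. The mechanism of [1] satisfies (R3) with $\sigma_i(C_i,p)=(s_i(C_i,p),p)$. It violates (R1) and (R2).

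The ISO's objective is to keep the *premium*

$$R_i(C,p)=t_i(\sigma(C,p))-p\,s_i(C_i,p)$$

small whenever $p$ is competitive for $C$. We first bound the premium from below and then construct mechanisms that meet the bounds.

Zero premium is easy to obtain if any one restriction is dropped.

- Without (R1), use the bids of [1]. Pay the common price if prices agree and quantities sum to $D_0$, and buy nothing otherwise.
- Without (R2), pay the second-lowest price bid per unit. Dispatch the quantity bids if they sum to $D_0$, and any point of $F$ otherwise.
- If $q\ge2$ and bids may depend on all costs, let everyone announce the efficient dispatch and the price. Shut down a lone dissenter, and after any disagreement buy all energy at price $K$.

## IV. The Centralized Problem

An ISO that knew the costs would solve

$$\max_{e\in F}\ -\sum_i C_i(e_i).\tag{MAX1}$$

This problem has a unique solution $e^*=e^*(C)$. Competitive prices exist and lie in $(0,K)$, and each of them satisfies $s_i(C_i,p)=e_i^*$ for all $i$ (Appendix A).

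For $q\ge2$, the VCG payment is

$$V_i(C)=\min_{z\in F,\ z_i=0}\ \sum_{j\ne i}C_j(z_j)-\sum_{j\ne i}C_j(e_j^*).$$

For any price $p$, define

$$g_j(z)=C_j(z)-pz-\min_{0\le w\le x_j}\big(C_j(w)-pw\big)\ \ge 0,$$

$$W_i(C,p)=\min_{z\in F,\ z_i=0}\ \sum_{j\ne i}g_j(z_j).\tag{1}$$

The number $W_i$ does not depend on $C_i$. If $p$ is competitive, substitution gives $W_i=V_i-pe_i^*$. We call $W_i$ the *Vickrey premium*.

## V. Lower Bounds for Inelastic Demand

Fix $p\in(0,K)$ and a mechanism that is dependable at $p$. Since only one price is involved, the bounds hold even if the ISO knows $p$ when it designs the mechanism.

**Theorem V.1. (MARKUP)** For every $\varepsilon>0$ there are a cost profile $C$, whose only competitive price is $p$, and a producer $i$ with $e_i^*>0$ such that

$$t_i(\sigma(C,p))\ \ge\ \Big(p+\frac{K-p}{q}-\varepsilon\Big)e_i^*.$$

The reason is the following. Suppose one of $q$ jointly pivotal producers is cheap, the others are expensive, and the cheap one imitates an expensive one. The ISO sees a shortage but cannot tell who caused it. It must buy the missing energy from these $q$ producers at the high cost they claim. One of them supplies at least a share $1/q$, and that one could be the imitator.

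Under uniform pricing, Theorem V.1 bounds the consumers' whole bill. The next result does so for arbitrary payments when capacities are equal.

**Theorem V.2. (TOTAL BILL)** Suppose $x_i=x$ for all $i$ and $D_0=kx$ for an integer $k$, so that $q=N-k+1$. For every $\varepsilon>0$ there is a profile $C$, whose only competitive price is $p$, with

$$\sum_i t_i(\sigma(C,p))\ \ge\ \Big(p+\frac{K-p}{q}-\varepsilon\Big)D_0.$$

**Theorem V.3. (VICKREY PREMIUM)** Suppose $q\ge2$ and $0\le\beta<1/2$. There are a profile $C$, whose only competitive price is $p$, and a producer $i$ with $R_i(C,p)>\beta W_i(C,p)$.

The expensive equilibria are not confined to extreme cost functions.

**Theorem V.4. (PERSISTENCE)** If $p$ is competitive for both $C$ and $\tilde C$, and $e^*(C)=e^*(\tilde C)$, then $\sigma(C,p)$ is also a NE at $\tilde C$. Consequently, for $q\ge2$, no fixed multiple of $W_i$ bounds $t_i-pe_i^*$ at every NE of every profile with competitive price $p$.

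## VI. The Mechanism for Inelastic Demand

In this section $q\ge2$.

### A. Specification of the Mechanism

**Message space.** Producer $i$ sends $m_i=(\hat e_i,p_i)\in[0,x_i]\times(0,K)$. The bidding rule is that of [1], namely $\sigma_i(C_i,p)=(s_i(C_i,p),p)$.

Define the shortage, the residual demand of producer $i$, and its *bid cost* by

$$\delta=D_0-\sum_j\hat e_j,\qquad d_i=\hat e_i+\delta,\qquad B_i(z)=p_i\min\{z,\hat e_i\}+K(z-\hat e_i)^+.$$

Producer $i$ is a *suspect* if all other producers bid the same price and $0\le d_i\le x_i$. Both $d_i$ and this property depend only on $m_{-i}$. Let $U$ be the set of suspects. Since $N\ge3$, all prices are equal whenever $|U|\ge2$.

**Outcome function.** Exactly one of the following rules applies.

*Rule 1: all prices equal $p$, and $\delta=0$.* Set

$$e_i=\hat e_i,\qquad t_i=\Big(p+\frac{K-p}{q}\Big)e_i.$$

*Rule 2: all prices equal $p$, and $\delta\ne0$.* Pay $t_i=B_i(e_i)$, with the following dispatch.

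- (a) If $\delta<0$, set $e_i=\hat e_iD_0/\sum_j\hat e_j$.
- (b) If $\delta>0$ and $|U|\ge q$, set $e_i=\hat e_i+\delta/|U|$ for suspects and $e_i=\hat e_i$ for the others.
- (c) If $\delta>0$ and $|U|<q$, the suspects produce nothing, and the others share $D_0$ in proportion to capacity.

*Rule 3: prices are not all equal, and $U=\{i\}$.* Let $p$ be the price bid by the others. If $p_i>p$, set $e_i=t_i=0$. If $p_i<p$, set

$$e_i=\hat e_i,\qquad t_i=\min\Big\{Ke_i,\ p_ie_i+\frac{K-p}{q}\,d_i\Big\}.$$

The others share $D_0-e_i$ in proportion to capacity and receive $B_j(e_j)$.

*Rule 4: prices are not all equal, and $U=\emptyset$.* Fill capacities in increasing order of price bid, breaking ties by index, until $D_0$ is met. Pay $t_i=Ke_i$.

### B. Interpretation of the Mechanism

A bid asserts that marginal cost is at most $p_i$ up to the output $\hat e_i$. It says nothing about further output, so the ISO pays $K$ for each additional unit it requests.

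A suspect is a producer that could have caused the observed disagreement alone. When there is a shortage and there are fewer than $q$ suspects, the ISO can do without all of them. When there are at least $q$, it divides the well-paid extra energy among them, so a withholder gets back at most $1/q$ of what it withheld. The markup in Rule 1 offsets this gain.

Rule 3 lets a producer choose its output at almost the common price. Together with Rule 4, it removes inefficient equilibria.

### C. Properties of the Mechanism

**Theorem VI.1. (FEASIBILITY AND COST RECOVERY)** At every message profile, $e\in F$ and $B_i(e_i)\le t_i\le Ke_i$ for all $i$. Requirements (R1) and (R2) hold.

**Lemma VI.1.** Fix $m_{-i}$.

(i) If $i$ is not a suspect, it can obtain $(e_i,t_i)=(x_i,Kx_i)$, which it strictly prefers to every other allocation the mechanism can give it.

(ii) If $i$ is a suspect and the others bid $p$, let

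$$\Lambda_i(z)=\min\Big\{Kz,\ pz+\frac{K-p}{q}\,d_i\Big\}.$$

Every message of $i$ yields $t_i\le\Lambda_i(e_i)$. For each $z\in[0,x_i]$, producer $i$ can obtain output $z$ with a payment arbitrarily close to $\Lambda_i(z)$.

**Theorem VI.2. (EXISTENCE OF NE)** The mechanism is dependable, with premium $R_i(C,p)=(K-p)e_i^*/q$.

**Theorem VI.3. (EFFICIENCY OF EVERY NE)** At every NE, all producers bid the same competitive price $p$ and the dispatch is $e^*$. All energy is paid $p+(K-p)/q$ per unit, with one possible exception: if $e_i^*=D_0/N$ for all $i$, there may also be equilibria that pay $p$ per unit.

## VII. Mechanisms with Cost-Function Bids

### A. Halving the Vickrey Premium

Let $q\ge2$. The construction rests on the following fact about convex functions.

**Lemma VII.1.** Let $f_1,\dots,f_N$ be nonnegative convex functions on a convex set. Suppose that for each $i$ there is a point $z^i$ with $f_i(z^i)=0$ and $\sum_jf_j(z^i)\le W_i$. Then some point $z$ satisfies $f_i(z)\le W_i/2$ for all $i$.

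**Lemma VII.2.** For every cost profile $C$ and every $p\in(0,K)$, competitive or not, there is $e\in F$ with

$$C_i(e_i)\le pe_i+\tfrac12W_i(C,p)\quad\text{for all }i.\tag{2}$$

**Message space.** Producer $i$ sends $(\hat C_i,p_i)\in\mathcal C_i\times(0,K)$. The bidding rule is $\sigma_i(C_i,p)=(C_i,p)$.

**Outcome function.** Let $p$ be the second-lowest price bid, counting multiplicities. If $p$ is competitive for $\hat C$, dispatch $e^*(\hat C)$. Otherwise dispatch a point of $F$ that satisfies (2) for $\hat C$. In both cases pay

$$t_i=pe_i+\tfrac12W_i(\hat C,p).$$

**Theorem VII.1. (HALF PREMIUM)** For $q\ge2$ this mechanism is dependable, with $R_i(C,p)=W_i(C,p)/2$.

By Theorem V.3 the factor $1/2$ is optimal. By Theorem V.4, no dependable mechanism extends such a guarantee to all of its equilibria.

### B. Using a Price Forecast

Now let $q\ge1$, and let the ISO fix a number $\bar p\in(0,K]$.

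**Message space.** Producer $i$ sends $\hat C_i\in\mathcal C_i$.

**Outcome function.** Put $\hat e_i=s_i(\hat C_i,\bar p)$ and $p_i=\bar p$, and define $\delta$, $d_i$, $B_i$ and $U$ as in Section VI. If $\delta>0$, apply Rule 2. If $\delta\le0$, dispatch $e=e^*(\hat C)$ and pay

$$t_i=G_i-\sum_{j\ne i}\hat C_j(e_j)+\frac{K-\bar p}{q}\,d_i^+,$$

where

$$G_i=\min\Big\{\bar p\,w+\sum_{j\ne i}\hat C_j(z_j):\ w\ge0,\ 0\le z_j\le x_j,\ w+\sum_{j\ne i}z_j=D_0\Big\}.$$

The first two terms of $t_i$ form the VCG payment with reserve price $\bar p$.

**Theorem VII.2. (FORECAST)** At every message profile, this mechanism meets the demand and pays each producer at least its reported cost. If $C$ has a competitive price $p\le\bar p$, then truthful reporting is a NE, its dispatch is $e^*$, and

$$t_i\le\Big(\bar p+\frac{K-\bar p}{q}\Big)e_i^*.$$

For $\bar p<K$, Theorem V.1 at $p=\bar p$ shows that this price bound is the best possible. For $\bar p=K$, the mechanism is dependable and pays at most $K$ per unit. Thus Theorem V.1 is also tight when $q=1$.

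## VIII. Conclusion and Reflections

When bids use only own costs and the price, marginal-cost pricing as in [1] requires either unserved demand or producer losses off equilibrium. Excluding both raises the worst-case price by exactly $1/q$ of the gap between marginal cost and the cap. This gives pivotal-supplier tests a meaning that involves neither collusion nor a particular auction format. In our model, a pool passes the three-pivotal-supplier test exactly when a dependable mechanism can hold the markup to a quarter of that gap.

The constructions have limitations. The outcome function of Section VI is discontinuous, and Theorem VI.3 covers only pure equilibria. Rule 4 works because a positive price can always be undercut, so it is open to the criticism of integer games in [17]. The price guarantees of Section VII concern only the prescribed equilibria.

Three problems remain open: the least worst-case total bill under non-uniform payments outside the setting of Theorem V.2, the exact markup under transmission constraints, and whether the markup $1/q$ can be attained at every mixed equilibrium.

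## Appendix A. Optimality Conditions for MAX1

The set $F$ is nonempty, compact and convex, and total cost is strictly convex. Hence $e^*$ exists and is unique.

The supply $s_i(C_i,p)$ is continuous and nondecreasing in $p$. It equals $0$ for $p\le0$ and $x_i$ for $p\ge K$. By (A2), competitive prices exist and all lie in $(0,K)$.

Let $p$ be competitive and write $s_i=s_i(C_i,p)$. Then

$$C_i(z)\ge C_i(s_i)+p(z-s_i)\qquad(0\le z\le x_i).\tag{3}$$

Summing (3) over the coordinates of any point of $F$ shows that $s=e^*$. Taking $z=0$ gives $C_i(e_i^*)\le pe_i^*$.

The first-order conditions are $C_i'(e_i^*)\le p$ if $e_i^*>0$, and $C_i'(e_i^*)\ge p$ if $e_i^*<x_i$. By (A2), each case occurs for some producer. So if all marginal costs at $e^*$ are equal, their common value is the only competitive price.

## Appendix B. Proofs

### 1. Lower bounds

Let $S$ be a pivotal set of size $q$, and let $r=D_0-x(I\setminus S)>0$. For $i\in S$ the set $S\setminus\{i\}$ is not pivotal, so $r\le x_i$.

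Put $X=\max_jx_j$ and take $\eta>0$ with $\eta X<\min\{p,K-p\}$. For $\ell\in[0,X]$ and $c\in(p,K]$, define

$$L_\ell(z)=pz+\frac\eta2\big((z-\ell)^2-\ell^2\big),\qquad H_c(z)=cz-(c-p)\eta\big(1-\exp(-z/\eta)\big).$$

Both functions satisfy (A3), and

$$L_\ell'(\ell)=H_c'(0)=p,\qquad cz-K\eta\le H_c(z)\le cz.\tag{4}$$

Choose $c_j\in(p,K]$ for $j\in S$. For each $i\in S$, define the profile $C^i$ as follows.

| Producer | Cost | Supply at price $p$ |
|---|---|---|
| $j\notin S$ | $L_{x_j}$ | $x_j$ |
| $i$ | $L_r$ | $r$ |
| $j\in S\setminus\{i\}$ | $H_{c_j}$ | $0$ |

The supplies sum to $D_0$, and every marginal cost at these outputs equals $p$. Hence $p$ is the only competitive price for $C^i$.

**Lemma B.1.** With $\rho=\eta(K+X^2/2)$,

$$\sum_{i\in S}\frac{R_i(C^i,p)+\rho}{c_i-p}\ \ge\ r.\tag{5}$$

*Proof.* Let $\bar m$ be the message profile in which each $j\notin S$ sends $\sigma_j(L_{x_j},p)$ and each $j\in S$ sends $\sigma_j(H_{c_j},p)$. Let $z$ and $\tau$ be its dispatch and payments. By (R1), $\sum_{i\in S}z_i\ge r$. By (R2) and (4), $\tau_i\ge c_iz_i-K\eta$ for $i\in S$.

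For each $i\in S$, the profiles $\bar m$ and $\sigma(C^i,p)$ differ at most in the message of producer $i$. So (R3) gives

$$pr+R_i(C^i,p)-L_r(r)\ \ge\ \tau_i-L_r(z_i).$$

Substituting the formula for $L_r$,

$$R_i(C^i,p)\ \ge\ \tau_i-pz_i-\frac\eta2(z_i-r)^2\ \ge\ (c_i-p)z_i-\rho.$$

Divide by $c_i-p$ and sum over $S$. ∎

**Proof of Theorem V.1.** Take every $c_j=K$. By (5), some $i\in S$ has $R_i(C^i,p)\ge(K-p)r/q-\rho$. Its efficient output at $C^i$ is $r$. Choose $\eta$ so that $\rho\le\varepsilon r$. ∎

**Proof of Theorem V.2.** Every set $S$ of size $q$ is pivotal, with $r=x$. Take every $c_j=K$. For a set $T$ of size $k$, let $C^T$ assign $L_x$ to the members of $T$ and $H_K$ to the others. The profile $C^i$ built from $S$ is $C^T$ with $T=(I\setminus S)\cup\{i\}$.

This is a bijection between pairs $(S,i)$ with $i\in S$ and pairs $(T,i)$ with $i\in T$. Applying (5) to every $S$ shows that the average of $R_i(C^T,p)$ over these pairs is at least $(K-p)x/q-\rho$. Hence some $T$ satisfies

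$$\sum_{i\in T}R_i(C^T,p)\ \ge\ \frac{(K-p)D_0}{q}-k\rho.$$

Producers outside $T$ receive nonnegative payments by (R2). Choose $\eta$ so that $k\rho\le\varepsilon D_0$. ∎

**Proof of Theorem V.3.** Take $0<\gamma<K-p$. Set $c_j=p+\gamma$ for two members of $S$, and $c_j=K$ for the rest.

For each $i\in S$, at least one of those two members differs from $i$. At $C^i$, move the output $r$ from $i$ to that member. By (1) and (4), this shows that $W_i(C^i,p)\le\gamma r$.

If the theorem were false, (5) would give

$$r\ \le\ (\beta\gamma r+\rho)\Big(\frac2\gamma+\frac{q-2}{K-p}\Big)$$

for all such $\gamma$ and all small $\eta$. Letting $\eta\to0$ and then $\gamma\to0$ gives $1\le2\beta$, a contradiction. ∎

**Proof of Theorem V.4.** Fix $j$. The price $p$ is competitive for $(\tilde C_j,C_{-j})$, with the same dispatch $e^*$. Hold the other producers' messages at $\sigma(C,p)$. By (R3), $\sigma_j(C_j,p)$ is a best response for cost $C_j$, and $\sigma_j(\tilde C_j,p)$ is a best response for cost $\tilde C_j$.

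Both messages yield output $e_j^*$. Either type can send the other's message, so both yield the same payment. Hence $\sigma_j(C_j,p)$ is also a best response for $\tilde C_j$, which proves the first claim.

For the second, let $C=C^i$ be the profile in the proof of Theorem V.1, with $\varepsilon<(K-p)/q$. Its premium $R_i(C,p)$ is positive. Obtain $\tilde C$ by changing every $c_j$ to $p+\gamma$. The same premium is paid at a NE of $\tilde C$, while $W_i(\tilde C,p)\le\gamma r$ tends to $0$ with $\gamma$. ∎

### 2. The quantity-price mechanism

**Proof of Theorem VI.1.** Every rule dispatches a total of $D_0$. Rule 2(b) respects capacities because a suspect has $e_i\le d_i\le x_i$. Rules 2(c) and 3 do so because $|U|<q$, so that $x(I\setminus U)\ge D_0$. The remaining rules respect capacities by construction.

We have $B_i(z)\le Kz$ for all $z\ge0$, and $B_i(z)=p_iz$ for $z\le\hat e_i$. These two facts give $B_i(e_i)\le t_i\le Ke_i$ under each rule.

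Suppose $m_i=\sigma_i(C_i,p)$. Then $C_i'\le p$ on $(0,\hat e_i)$, and $C_i'<K$ everywhere. So $C_i\le B_i$, which proves (R2). ∎

**Proof of Lemma VI.1.** (i) Let $i$ bid a price below all the others. It remains a non-suspect. No $j\ne i$ is a suspect, since $i$ and a third producer bid different prices. Rule 4 applies and, as $x_i<D_0$, it gives $(x_i,Kx_i)$. This allocation is uniquely best because $t_i\le Ke_i$ always holds and $Kz-C_i(z)$ is strictly increasing.

(ii) Producer $i$ remains a suspect whatever it sends, so Rule 4 never applies. We already know that $t_i\le Ke_i$. The inequality

$$t_i\le pe_i+\frac{K-p}{q}\,d_i\tag{6}$$

is an equality under Rule 1, and it is immediate under Rules 2(a), 2(c) and 3. Under Rule 2(b), $t_i=pe_i+(K-p)\delta/|U|$, and (6) follows from $\delta\le d_i$ and $|U|\ge q$.

Finally, a bid $(z,p_i)$ with $p_i<p$ triggers Rule 3. Its payment tends to $\Lambda_i(z)$ as $p_i\uparrow p$. ∎

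**Proof of Theorem VI.2.** Let $p$ be competitive. At $\sigma(C,p)$ Rule 1 applies, everyone is a suspect, and $d_i=e_i^*$. By (6), any message gives $i$ a utility of at most

$$\max_z\big(pz-C_i(z)\big)+\frac{K-p}{q}\,e_i^*.$$

The prescribed message attains this value. This proves (R3) and the formula for the premium. ∎

**Proof of Theorem VI.3.** Fix a NE.

*Step 1: everyone is a suspect.* Suppose that $J=I\setminus U$ is nonempty. By Lemma VI.1(i), each $j\in J$ receives $(x_j,Kx_j)$. This excludes Rule 1, where $U=I$. It also excludes Rules 2(a) and 2(b), where a non-suspect is paid $p<K$ per unit.

Under each remaining rule $|U|<q$, so $x(J)\ge D_0$. As $J$ runs at full capacity, $x(J)=D_0$, and every suspect produces nothing and has utility zero. Since $x(I)>D_0$, there is a suspect $i$. So the rule is 2(c) or 3.

Under Rule 2(c), $d_i\ge\delta>0$. Under Rule 3, the equality $B_j(x_j)=Kx_j$ forces $\hat e_j=0$ for all $j\ne i$, so $d_i=D_0>0$. In both cases $\Lambda_i(z)=Kz>C_i(z)$ for small $z>0$. By Lemma VI.1(ii), producer $i$ can obtain positive utility, a contradiction.

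*Step 2: the outcome.* Since $U=I$, all prices equal some $p$. By Lemma VI.1(ii) and the equilibrium property,

$$t_i=\Lambda_i(e_i)\quad\text{and}\quad e_i\ \text{maximizes}\ \Lambda_i-C_i\ \text{on}\ [0,x_i]\qquad(i\in I).\tag{7}$$

*Case 1: $\delta>0$.* Rule 2(b) applies. Since $q<N$,

$$t_i=pe_i+(K-p)\frac{\delta}{N}<pe_i+\frac{K-p}{q}\,d_i.$$

By (7), the minimum defining $\Lambda_i(e_i)$ is attained only by its first term. Thus $\Lambda_i(z)=Kz$ near $e_i$. Also $e_i<d_i\le x_i$, so a slightly larger output raises $\Lambda_i-C_i$. This contradicts (7).

*Case 2: $\delta=0$.* Rule 1 applies and $e_i=d_i$. If $e_i>0$, then $q\ge2$ implies that $\Lambda_i(z)=pz+(K-p)e_i/q$ near $e_i$. If $e_i=0$, then $\Lambda_i(z)=pz$. In both cases $e_i$ is a local, hence global, maximizer of the concave function $pz-C_i(z)$. So $p$ is competitive and $e=e^*$.

*Case 3: $\delta<0$.* Rule 2(a) applies and $t_i=pe_i$. If some $d_i>0$, then $\hat e_i>0$ and $e_i>0$, so $\Lambda_i(e_i)>pe_i$, contrary to (7). Thus every $d_i=0$. It follows that all quantity bids equal $-\delta$, that $e_i=D_0/N$, and that $\Lambda_i(z)=pz$. By (7), $p$ is competitive and $e=e^*$. This is the stated exception. ∎

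### 3. The mechanisms with cost-function bids

**Proof of Lemma VII.1.** Relabel so that $W_1$ is the smallest of the $W_i$. If $z^1$ has the required property, we are done. Otherwise there is $k\ne1$ with $u:=f_k(z^1)>W_k/2$.

Let $\theta=W_k/(2u)$. Since $u\le W_1\le W_k$, we have $1/2\le\theta<1$. Put $z=\theta z^1+(1-\theta)z^k$. Convexity gives $f_k(z)\le\theta u=W_k/2$. For $j\ne k$, it gives

$$f_j(z)\le\theta(W_1-u)+(1-\theta)W_k=\frac{W_1}{2}-\Big(\theta-\frac12\Big)(W_k-W_1)\le\frac{W_1}{2}\le\frac{W_j}{2}.\qquad∎$$

**Proof of Lemma VII.2.** On $F$, define the convex functions $f_j(z)=(C_j(z_j)-pz_j)^+$. Since $C_j(0)=0$, the minimum in the definition of $g_j$ is nonpositive. Together with $g_j\ge0$, this gives $f_j(z)\le g_j(z_j)$.

Let $z^i$ attain the minimum in (1). Its $i$-th coordinate is zero, so $f_i(z^i)=0$ and $\sum_jf_j(z^i)\le W_i$. Apply Lemma VII.1. ∎

**Proof of Theorem VII.1.** The dispatch always lies in $F$. It also always satisfies (2) for the reported costs, since in the competitive case $\hat C_i(e_i)\le pe_i$. Hence $t_i\ge\hat C_i(e_i)$, and (R1) and (R2) hold.

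Let $p$ be competitive for $C$, and let all producers other than $i$ bid as prescribed. Since $N\ge3$, the second-lowest price is $p$ whatever $i$ sends. Moreover, $W_i$ does not depend on $\hat C_i$. So the utility of $i$ is

$$pe_i-C_i(e_i)+\tfrac12W_i(C,p).$$

This is largest at $e_i=e_i^*$, which the prescribed bid obtains. ∎

**Proof of Theorem VII.2.** If $\delta>0$, feasibility and cost recovery follow as in Theorem VI.1, whose argument for Rule 2 does not need $q\ge2$.

If $\delta\le0$, the reports have a competitive price $p\le\bar p$, and so $e_j\le\hat e_j$ for all $j$. By (3), every $(w,z)$ that is feasible in the definition of $G_i$ satisfies

$$\bar p\,w+\sum_{j\ne i}\hat C_j(z_j)\ \ge\ pe_i+\sum_{j\ne i}\hat C_j(e_j).$$

Hence $t_i\ge pe_i\ge\hat C_i(e_i)$. Choosing $w=e_i$ and $z_j=e_j$ gives $G_i-\sum_{j\ne i}\hat C_j(e_j)\le\bar pe_i$. Also $d_i=D_0-\sum_{j\ne i}\hat e_j\le e_i$. These two inequalities give the price bound.

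Now let $C$ have a competitive price $p\le\bar p$, and let the producers other than $i$ report truthfully. Neither $G_i$ nor $d_i$ depends on the report of $i$. Truthful reporting gives $\delta\le0$ and utility

$$u_i^*=G_i-\sum_jC_j(e_j^*)+\frac{K-\bar p}{q}\,d_i^+.$$

A deviation with $\delta\le0$ replaces $e^*$ in this expression by another point of $F$, so it does not gain.

After a deviation with $\delta>0$, we have $0<d_i\le e_i^*\le x_i$, so $i$ is a suspect. Rule 2 gives it an output $y\le d_i$ and, as in (6), a payment of at most $\bar py+(K-\bar p)d_i/q$.

The objective defining $G_i$ equals $\bar pD_0+\sum_{j\ne i}(C_j(z_j)-\bar pz_j)$. It is minimized at $z_j=\hat e_j$ and $w=d_i$. The dispatch $(d_i,\hat e_{-i})$ lies in $F$, so its total cost is at least that of $e^*$. Therefore

$$G_i-\sum_jC_j(e_j^*)\ \ge\ \bar pd_i-C_i(d_i)\ \ge\ \bar py-C_i(y).$$

The last inequality holds because $y\le d_i\le e_i^*\le s_i(C_i,\bar p)$. So the deviation yields at most $u_i^*$. ∎

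## Appendix C. Example

Consider twenty producers, each with a capacity of 100 MWh, and let $D_0=1700$ MWh. Then $q=4$. Prices are in dollars per MWh, with $p=40$ and $K=1000$. Give seventeen producers the cost $L_{100}$ and three the cost $H_{1000}$. The figures below are limits as $\eta\to0$.

The mechanism of Section VI pays a price of $40+960/4=280$. An active producer earns $100\times240=24{,}000$ dollars.

Suppose one active producer bids zero quantity instead. There are then four suspects, and each supplies 25 MWh at price 1000. The deviator earns $25\times960=24{,}000$ dollars and gains nothing. By Theorem V.2, no dependable mechanism can promise this pool an average price below 280 whenever the competitive price is 40.

At these costs, VCG pays 1000 per unit and the mechanism of Theorem VII.1 pays 520. If the idle producers have cost $H_{60}$ instead, those prices fall to 60 and 50, while the mechanism of Section VI still pays 280. Thus neither of the two optimal mechanisms is cheaper than the other at every cost profile.
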